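# When Does the AUC-spec Iteration Learn? A Critical Bandwidth and Critical Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

AUC-spec, introduced by Katz and Jaffe, labels the nodes of a graph by a normalized power iteration driven by the gradient of a smoothed AUC score. Its known guarantees concern minimizers of related objectives. We determine when the iteration itself learns. On the self-tuning graph of $n$ points from a $d$-dimensional manifold, with neighbor parameter $K\gtrsim\log n$, it is consistent if and only if $K=o(n^{1-d/4})$. In particular, it is inconsistent for $d\ge4$. Below the threshold, the number of labels may grow arbitrarily slowly, and we find the order of the error. Above it, almost every initial vector converges to one of two fixed points, each of which gives nearly all unlabeled nodes the same label. This follows from a criterion, valid on every graph, in terms of the intersections of two random walks. We also find the weight that the AUC gradient needs to restore consistency in every dimension.

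## 1 Introduction

Graph-based semi-supervised learning extends a few labels to a large dataset along a similarity graph. Label propagation [2] has a well-known defect when labels are scarce: its output is nearly constant, with spikes at the labeled nodes [3, 4].

Katz and Jaffe [1] proposed AUC-spec, which rewards separation of the labeled classes instead of prescribing their values. Each iteration adds a random-walk step and an AUC gradient to the current vector and rescales it to unit length. They bound the energy of a minimizer of an ideal objective, as evidence that spikes do not form. They also give a label bound for a minimizer restricted to the leading eigenvectors.

Neither result describes the iterates. The AUC term is not concave, and the update is not a Euclidean gradient step when the degrees differ. The normalization also lets the constant vector compete with the labels for a fixed amount of norm. We therefore ask: *when do the iterates of AUC-spec recover the labels, and what do they converge to when they do not?*

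Let $m$ be the number of labels and $\varepsilon=(K/n)^{1/d}$ the bandwidth. Our contributions are as follows. (i) On an arbitrary graph, we give an explicit condition under which almost every orbit converges to a constant plus spikes. (ii) In a manifold model, we prove that AUC-spec is consistent exactly when $n\varepsilon^4\to0$. (iii) In that regime we bound the error by $C(\varepsilon n^{1/4}+(\log m/m)^{1/d})$, and we show that the first term is attained. (iv) When the AUC gradient is multiplied by a weight $\beta$, we show that the transition occurs at $\beta\asymp\min(\sqrt m,\sqrt n\,\varepsilon^2)$.

### 1.1 Related work: degenerate limits and norm constraints

Calder, Slepčev and Thorpe [4] locate the degeneracy of label propagation at $m\asymp n\varepsilon^2$, under conditions on the bandwidth. Poisson learning [5] avoids it by treating labels as sources, and has a continuum limit [6]. Upper bounds on the bandwidth are needed for the $p$-Laplacian [7] and for powers of the Laplacian [8]. For the squared Laplacian, the scale in [8] is also $n^{-1/4}$. Those bandwidth restrictions concern minimizers of convex problems with few labels. Ours concerns a nonlinear iteration, and adding labels does not remove it.

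Norm constraints appear in [9, 10, 11]. In particular, Mahoney, Orecchia and Vishnoi [9] show that a seeded eigenvector problem is solved by a resolvent of the Laplacian, and our fixed points have this form. The absorption of excess norm by a constant mode is familiar from the spherical model [12]. Four is the classical critical dimension for intersections of random walks [13]. Our convergence proof adapts the cone arguments used for inertial manifolds [14].

We need Gaussian bounds for the random walk. Such bounds are known for walks of bounded range [15, 16], and versions for random neighborhood graphs appear in [17, 18]. The kernel of [1] has unbounded range, and we need both bounds at all times and distances. We therefore include a proof, based on the standard methods of Nash, Davies and Moser.

### 1.2 Problem setting and preliminaries

Let $W$ be the symmetric weight matrix of a connected graph on $n$ nodes, with degrees $D_x$. Put $P=D^{-1}W$ and $A=I-P$, and let $\pi$ be the stationary distribution. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_D$ is the degree-weighted norm. Inequalities between vectors are entrywise.

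The labeled set $\mathcal L$ has $m$ nodes and consists of nonempty classes $\mathcal P$ and $\mathcal N$. Define
$$y=\mathbf 1_{\mathcal P}-\mathbf 1_{\mathcal N},\qquad b=\frac{\mathbf 1_{\mathcal P}}{|\mathcal P|}+\frac{\mathbf 1_{\mathcal N}}{|\mathcal N|},\qquad g(v)=\nabla\Big(\frac1{|\mathcal P||\mathcal N|}\sum_{i\in\mathcal P,\,j\in\mathcal N}\sigma(v_i-v_j)\Big),$$
where $\sigma$ is the sigmoid. For a fixed step $\gamma\in(0,1]$ and a weight $\beta>0$, we study
$$v^{t+1}=\frac{v^t+\gamma(Pv^t+\beta g(v^t))}{\|v^t+\gamma(Pv^t+\beta g(v^t))\|}.\tag{1}$$
Node $x$ is predicted positive when $v^t(x)\ge0$. The *standard start* equals $n^{-1/2}$ on $\mathcal P$ and $-n^{-1/2}$ elsewhere.

AUC-spec is the case $\beta=1$. The pseudocode in [1] omits the minus sign of the gradient on $\mathcal N$; we use the true gradient, as their text does.

## 2 AUC-spec as a diffusion with memory

**Removing the normalization.** Put $h=\gamma/(1+\gamma)\le1/2$ and $Q=(1-h)I+hP$. Let $\Psi(w)=\beta\|w\|g(w/\|w\|)$, with $\Psi(0)=0$. An *orbit* is a solution of
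$$w^{t+1}=Qw^t+h\Psi(w^t).$$
If $w^0=v^0$ and $\nu_t=\|w^t\|$, then $v^t=w^t/\nu_t$, and
$$w^t=Q^tv^0+h\beta\sum_{s<t}\nu_{t-1-s}\,Q^sg(v^{t-1-s}).\tag{2}$$
Thus the iterate is a mixture of diffused labels. The growth of $\nu_t$ determines how long a diffusion is remembered.

**Lemma 2.1.** *For every unit vector $v$ and every $i\in\mathcal L$, we have $b_i/7\le y_ig_i(v)\le b_i/4$. Moreover, for all $w,w'$,*
$$|\Psi(w)-\Psi(w')|\le\tfrac27\beta\|w-w'\|\,b .$$

*Proof.* The first claim follows from $|v_i-v_j|\le\sqrt2$ and $1/7\le\sigma'\le1/4$ on $[-\sqrt2,\sqrt2]$. For $w\ne0$, put $v=w/\|w\|$ and $z^\perp=z-\langle v,z\rangle v$. The derivative of $\Psi$ in direction $z$ is
$$\beta\big(\langle v,z\rangle g(v)+\nabla g(v)z^\perp\big).\tag{3}$$
Since $|\sigma''|\le108^{-1/2}$, its $i$-th entry has absolute value at most
$$\beta b_i\big(\tfrac14|\langle v,z\rangle|+54^{-1/2}\|z^\perp\|\big)\le\tfrac27\beta b_i\|z\|.$$
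Integrate along the segment from $w'$ to $w$. ∎

**An illustrative example.** On a regular graph, a fixed point of (1) solves $(\mu+A)v=\beta g(v)$ for some $\mu$. If $\mu\ge0$, its nonconstant part has norm at most $\beta\|A^{-1}g(v)\|$. When this is less than one, the constant vector must supply the remaining norm.

Heuristically, the smooth part of $g$ has norm of order $n^{-1/2}$, and $A^{-1}$ magnifies it by $\varepsilon^{-2}$. For $\beta=1$, this suggests a transition at $n\varepsilon^4\asymp1$. The next two sections establish it for the dynamics.

## 3 Global dynamics on a general graph

Let $\lambda\in(0,1/4]$ be at most the smallest nonzero eigenvalue of $A$. Put
$$\kappa^2=\frac{\max_xD_x}{\min_xD_x},\qquad H=\sum_{j\ge1}(1+\lambda)^{-j}P^jb .$$
To interpret $H$, start two independent walks from the distribution $b/2$, and let each survive a step with probability $1/(1+\lambda)$. By reversibility, $\|H\|^2/4$ is within a factor $\kappa^4$ of the expected number of pairs of positive times at which they visit the same node.

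Write $e=\mathbf 1/\sqrt n$, $a(z)=\sqrt n\,\pi^Tz$ and $\Pi z=z-a(z)e$. The following theorem is proved in Appendix A.

**Theorem 3.1.** *Suppose that $\beta\|b\|\le\sqrt2$, which always holds for $\beta=1$, and that $\delta:=32\kappa\beta\|H\|\le1/32$. Then (1) has fixed points $v_+$ and $v_-$ with the following properties.*

*(i) From almost every unit initial vector, (1) converges geometrically to $v_+$ or $v_-$.*

*(ii) The vector $v_\pm$ is a positive multiple of $\pm e+\xi+\zeta$, where $\|\zeta\|\le2\delta$, $\xi$ vanishes off $\mathcal L$, and $\beta b_i/11\le y_i\xi_i\le\beta b_i$ on $\mathcal L$. In particular, $v_\pm$ has sign $\pm$ on all but $4\delta^2n$ unlabeled nodes.*

*(iii) If $m<n/(16\kappa^4)$, the standard start converges to $v_-$. At every iteration, at most $32(\kappa^4m+\delta^2n)$ unlabeled nodes are predicted positive.*

*(iv) Let $f_\pm=\beta A^{-1}\Pi g(v_\pm)$, with the inverse taken on the range of $\Pi$. Then $\|\Pi v_\pm-f_\pm\|_D\le3\delta\|f_\pm\|_D$.*

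By (i) and (iii), neither a random start nor early stopping of the standard run prevents the collapse. By (iv), the limit still carries information about the labels. After centering, it is close to the solution of a graph Poisson equation with sources at the labels, as in [5]. The constant part hides this information from the threshold at zero.

## 4 The manifold model

We make three assumptions.

1. The latent points $x_1,\dots,x_n$ are i.i.d. in $[0,1]^d$, with density between $1/\Lambda$ and $\Lambda$. The observations are $\Phi(x_i)$, where $\Phi$ is $\Lambda$-bi-Lipschitz into a Euclidean space.
2. The weights are those of [1, 19]:
$$W_{ij}=\exp\big(-\|\Phi(x_i)-\Phi(x_j)\|^2/(d_K(i)d_K(j))\big).$$
Here $d_K(i)$ is the distance from observation $i$ to its $K$-th nearest neighbor, and $C_1\log n\le K=o(n)$ for a large constant $C_1=C_1(d,\Lambda)$.
3. The first $m$ points are labeled according to a fixed *regular* partition $\Omega_+,\Omega_-$ of $[0,1]^d$. This means that each class is a Borel set containing a cube, and that the points within distance $r$ of the other class have volume $O(r)$.

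We identify nodes with latent points and measure their distances in the sup norm. Constants $c,C$ may depend on $d,\Lambda,\gamma$ and the partition. Put
$$\varepsilon=(K/n)^{1/d},\qquad \rho=(\log m/m)^{1/d},\qquad t_n=\varepsilon^{-2}+\log_2n,\qquad\beta_*=\min(\sqrt m,\sqrt n\,\varepsilon^2).$$
Let $\mathrm{err}_t$ be the fraction of nodes misclassified at iteration $t$ from the standard start. We set it to $1$ if (1) becomes undefined. The next three theorems are proved in Appendix B.

**Theorem 4.1.** *For a sufficiently large constant $C_2$, put $\ell=\varepsilon n^{1/4}\beta^{-1/2}$ if $\beta<C_2\sqrt m$, and $\ell=\varepsilon$ otherwise. With probability at least $1-2/m$, the following holds for all $t\ge t_n$. Every node at distance at least $C(\ell+\rho)$ from the other class is labeled correctly, and*
$$\mathrm{err}_t\le C(\ell+\rho).$$
*In particular, the error tends to zero if $m\to\infty$ and $\beta/\beta_*\to\infty$.*

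**Theorem 4.2.** *If $m\to\infty$ and $\beta/\beta_*\to0$, then with probability tending to one the hypotheses of Theorem 3.1 hold with $\kappa\le C$ and $\delta=o(1)$. If $\beta=1$, $n\varepsilon^4\to\infty$ and $K/\log n\to\infty$, the same conclusion holds simultaneously for all choices of $\mathcal P$ and $\mathcal N$, of any sizes.*

For AUC-spec itself we also settle the critical case $n\varepsilon^4\asymp1$.

**Theorem 4.3.** *Let $\beta=1$.*

*(a) Suppose that $m\to\infty$ and $m=o(n)$. If $n\varepsilon^4\to0$, then $\sup_{t\ge t_n}\mathrm{err}_t\to0$ in probability for every regular partition. Otherwise there are a regular partition and $c>0$ with*
$$\limsup_{n\to\infty}\ \Pr\Big(\inf_{t\ge0}\mathrm{err}_t\ge c\Big)\ge\tfrac13 .$$

*(b) Suppose that $m=\lfloor n/2\rfloor$ and $n\varepsilon^4\to0$. There is a regular partition for which, with probability tending to one, $c\,\varepsilon n^{1/4}\le\mathrm{err}_t\le C\varepsilon n^{1/4}$ for all $t\ge t_n$.*

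These results separate the roles of three parameters. (i) *The dimension.* The condition $n\varepsilon^4\to0$ is $K=o(n^{1-d/4})$, which is impossible for $d\ge4$. (ii) *The number of labels.* Below the threshold, the number needed for a given accuracy does not grow with $n$. Above it, no number of labels prevents the collapse. (iii) *The weight.* The choice $\beta=\sqrt n$ gives error at most $C(\varepsilon+\rho)$ in every dimension, at no extra cost per iteration.

## 5 Conclusion and future work

The normalization in AUC-spec limits its memory to order $\sqrt n$ steps, provided that this is shorter than the mixing time $\varepsilon^{-2}$. The method then labels each node from nearby labels. When the walk mixes much sooner, the constant vector determines the predictions.

The manifold results are asymptotic, and we have run no experiments. The accuracies reported in [1], for $K=20$, do not show a collapse, and we make no claim about those datasets. Well-separated clusters can make $\lambda$ so small that Theorem 3.1 does not apply. We leave open the case of bounded $K$. We also leave open whether the vectors $v^t$ converge below the threshold; Theorem 4.1 controls their signs without requiring convergence.

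## Appendix A. Proof of Theorem 3.1

Put $\theta=1-h\lambda/2$. In the degree-weighted inner product, $\Pi$ is an orthogonal projection and $Q$ is self-adjoint, with spectrum in $[0,1-h\lambda]$ on the range of $\Pi$. Hence
$$\|Q^s\Pi\|\le\kappa\theta^{2s},\qquad |a(z)|\le\kappa\|z\|,\qquad a(Qz)=a(z).\tag{4}$$
Let $\mathcal F$ be the set of vectors $\alpha(\Psi(w)-\Psi(w'))/\|w-w'\|$ with $w\ne w'$ and $0\le\alpha\le1$.

**Lemma A.1.** *Under the hypotheses of Theorem 3.1, the following hold.*

*(A) For every $k\in\mathcal F$, we have $|a(k)|\le\delta\lambda$.*

*(B) For every sequence $k_s\in\mathcal F$, we have $\sum_{s\ge0}h\theta^{-s-1}Q^s\Pi k_s=\xi+\zeta$, where $\xi$ vanishes off $\mathcal L$, $\|\xi\|\le15/32$ and $\|\zeta\|\le\delta$.*

*Proof.* Lemma 2.1 gives $|k|\le\frac27\beta b$. Also $a(b)=\lambda a(H)\le\lambda\kappa\|H\|$. This proves (A).

For (B), define $\xi^{(j)}=\sum_{i\ge0}h\theta^{-i-1}(1-h)^ik_{i+j}$. Then
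$$|\xi^{(j)}|\le\frac{2\beta b}{7(1-\lambda/2)}\le\frac{16}{49}\beta b .$$
The identity $Q^s=(1-h)^sI+\sum_{i+j=s-1}h(1-h)^iQ^jP$ shows that the sum in (B) equals
$$\Pi\xi^{(0)}+\sum_{j\ge0}h\theta^{-j-1}\Pi Q^jP\xi^{(j+1)}.$$
Take $\xi=\xi^{(0)}$. Its norm is at most $16\sqrt2/49<15/32$, and $\|\Pi\xi-\xi\|\le\kappa\beta\|H\|$.

Split the remaining series into blocks of length $T=\lceil1/(h\lambda)\rceil$. We have $\theta^{-1}\le1+h\lambda$ and $(1+h\lambda)^{2T}\le10$. Thus block $l$ has the form $\theta^{-lT}Q^{lT}\Pi z_l$, where
$$|z_l|\le10\beta\sum_{j\ge0}h(1+h\lambda)^{-j-1}Q^jPb=10\beta(\lambda+A)^{-1}Pb=10\beta H.$$
By (4) and $\sum_l\theta^{lT}\le\sum_l\exp(-l/2)<3$, the blocks have total norm at most $30\kappa\beta\|H\|$. ∎

We now prove the theorem in four steps.

**Step 1: the difference of two orbits.** Let $z^t$ be such a difference, so that $z^{t+1}=Qz^t+h\|z^t\|k_t$ with $k_t\in\mathcal F$. Put
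$$a_t=a(z^t),\qquad u^t=\Pi z^t,\qquad M_t=\max_{s\le t}\theta^{-s}\|z^s\|.$$
Expanding the recursion and applying (B) gives
$$\theta^{-t}\|u^t\|\le\kappa\|u^0\|+\tfrac12M_t,\qquad \theta^{-t}\|u^t\mathbf 1_{\mathcal L^c}\|\le\kappa\|u^0\|+\delta M_t.\tag{5}$$
Consequently $M_t\le2\max_{s\le t}\theta^{-s}|a_s|+2\kappa\|u^0\|$.

Call the difference *fast* if $\theta^{-t}|a_t|\le\kappa\|u^0\|$ for all $t$. In that case $\|z^t\|=O(\theta^t)$.

Otherwise, consider the first time $t$ at which this inequality fails. Then $M_t\le4\theta^{-t}|a_t|$, and (A) gives
$$|a_{t+1}-a_t|\le4\delta h\lambda|a_t|\le h\lambda|a_t|/8 .$$
So $\theta^{-t}|a_t|$ increases at the next step, and the argument repeats. From that time on, $a_t$ keeps its sign, and
$$M_t\le4\theta^{-t}|a_t|,\qquad |a_{t+1}|\ge\theta_1|a_t|,\qquad\theta_1:=1-h\lambda/8>\theta.\tag{6}$$
Call the difference *positive* or *negative* according to this sign. Each of these two properties is an open condition on the initial vectors, since it is witnessed by a strict inequality at a finite time.

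**Step 2: the fixed points.** For $u$ in the unit ball of the range of $\Pi$, put $w=\pm e+u$, $\mu=\pm a(\Psi(w))$ and $\chi=1+h\mu$. By (A), $|\mu|\le2\delta\lambda$, so $\chi\ge\theta_1$. By (B), the vector
$$(\mu+A)^{-1}\Pi\Psi(w)=\sum_{s\ge0}h\chi^{-s-1}Q^s\Pi\Psi(w)$$
has norm at most $\|w\|/2\le1$. It depends continuously on $u$, so by Brouwer's theorem it equals $u$ for some $u$. The corresponding vector $w_\pm$ satisfies $Qw_\pm+h\Psi(w_\pm)=\chi_\pm w_\pm$. Set $v_\pm=w_\pm/\|w_\pm\|$.

We have $2/3\le\|w_\pm\|\le2$. The decomposition in the proof of Lemma A.1 gives $u=\Psi(w_\pm)/(1+\mu)+\zeta$ with $\|\zeta\|\le2\delta$. An unlabeled node of the wrong sign must have $|\zeta(x)|\ge n^{-1/2}$. With Lemma 2.1, this proves (ii).

Part (iv) follows from $\Pi v_\pm-f_\pm=-\mu(\mu+A)^{-1}f_\pm$ and $|\mu|\le2\delta\lambda$.

**Step 3: convergence.** Classify each orbit by its difference from the zero orbit. Two distinct fast orbits cannot start on the same line parallel to $e$. Their difference would have $u^0=0$ and $a_0\ne0$, so (6) would contradict its being $O(\theta^t)$. The initial vectors of fast orbits form a closed cone. By Fubini's theorem it has measure zero, and so does its intersection with the sphere.

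Let $w^t$ be a positive orbit. It never vanishes, because zero is absorbing. For $\tau\ge0$, consider $w^t-\tau\chi_+^tw_+$. This difference is positive for $\tau=0$. After division by $\tau$, it is the difference of the orbits started at $w^0/\tau$ and $w_+$, so by openness it is negative for large $\tau$.

Since $[0,\infty)$ is connected, the difference is fast for some $\tau>0$. Thus $w^t=\tau\chi_+^tw_++O(\theta^t)$, and $v^t\to v_+$ geometrically. Negative orbits are treated in the same way. This proves (i).

**Step 4: the standard start.** Here $\|v^0+e\|\le2\sqrt{m/n}$. If $m<n/(16\kappa^4)$, then (4) gives
$$a_0<-\tfrac12,\qquad\kappa\|u^0\|\le2\kappa^2\sqrt{m/n}<\tfrac12 .$$
The orbit is therefore negative, and (6) holds from time zero. By (5),
$$\|u^t\mathbf 1_{\mathcal L^c}\|\le4\big(\kappa^2\sqrt{m/n}+\delta\big)|a_t|.$$
A positive prediction at $x$ requires $u^t(x)\ge|a_t|/\sqrt n$. Counting such nodes proves (iii). ∎

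Steps 1 and 4 use only (A), (B) and $\delta\le1/32$. We will need this for Theorem 4.3.

## Appendix B. Proofs of Theorems 4.1–4.3

### B.1 Gaussian bounds for the random walk

Constants in this subsection do not depend on the partition. Fix a small $c_*>0$. Chernoff's inequality and a union bound over grid cells give the following two statements with probability at least $1-2/m$, provided that $C_1$ is large.

- Every axis-parallel cube in $[0,1]^d$ of side $r\ge c_*\varepsilon$ contains $\asymp nr^d$ nodes.
- Every such cube of side $r\ge\bar\rho:=C\rho$ contains $\asymp mr^d$ labeled nodes.

The first statement alone has probability at least $1-1/n$, and it is all that this subsection uses. Its implied constants do not depend on $c_*$, so for small $c_*$ it gives $d_K\asymp\varepsilon$. Hence
$$e^{-C|x-z|^2/\varepsilon^2}\le W_{xz}\le e^{-c|x-z|^2/\varepsilon^2},\qquad D_x\asymp K.\tag{7}$$
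We normalize $\langle f,f'\rangle_D=K^{-1}\sum_xD_xf(x)f'(x)$, so that $\|f\|_D\asymp\|f\|$.

For a cube $S$ of side $r\ge\varepsilon$, let $f_S$ be the mean of $f$ over its nodes. Then
$$\sum_{x\in S}(f(x)-f_S)^2\le C(r/\varepsilon)^2\mathcal E_S(f),\qquad \mathcal E_S(f):=\frac1K\sum_{\substack{x,z\in S\\|x-z|\le2\varepsilon}}(f(x)-f(z))^2.\tag{8}$$
To see this, divide $S$ into $\lceil r/\varepsilon\rceil^d$ equal cells, each with $\asymp K$ nodes. The squared deviations within cells sum to at most $C\mathcal E_S(f)$. By Jensen's inequality, the same bound holds for $K$ times the sum of squared differences of adjacent cell means. The grid of cells has spectral gap at least $c(\varepsilon/r)^2$, which gives (8).

Both $P(x,z)$ and $P^2(x,z)$ are at least $c/K$ when $|x-z|\le2\varepsilon$. So the quadratic forms of $I-P$ and $I-P^2$ dominate $c\,\mathcal E_{[0,1]^d}$. In particular, we may take $\lambda=c\varepsilon^2$.

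**Lemma B.1.** *Let $r_j=\min(1,\varepsilon\sqrt j)$. For all $j\ge1$ and all nodes $x,x'$,*
$$\frac{c}{nr_j^d}e^{-C|x-x'|^2/r_j^2}\le P^j(x',x)\le\frac{C}{nr_j^d}e^{-c|x-x'|^2/r_j^2}.$$
*The same bounds hold for $R_j:=Q^j-(1-h)^jI$.*

*Proof.* We may assume $j\le\varepsilon^{-2}$, because entries of later powers are averages of entries of $P^{\lfloor\varepsilon^{-2}\rfloor}$. Put $q_j=P^j(\cdot,x)$. Reversibility gives $\|q_j\|_1\le C$.

**Step 1: decay of the norm.** The sequence $p_j=\|q_j\|_D^2$ is nonincreasing, and $p_1\le C/K$. For real $i\in[1,\varepsilon^{-2}]$, apply (8) on a partition into cubes of side $\asymp\varepsilon\sqrt i$. This gives
$$p_j\le Ci(p_j-p_{j+1})+C/(Ki^{d/2}).$$
For $j\ge L\ge2$, take $i=j/L$ and iterate from time $\lceil j/2\rceil$ to obtain
$$p_j\le CL^{d/2}/(Kj^{d/2})+e^{-cL}p_{\lceil j/2\rceil}.$$
With $L$ a large constant, induction yields $p_j\le C/(Kj^{d/2})$.

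**Step 2: the upper bound.** Let $\psi=\alpha|\cdot-x|$ with $\alpha\ge0$, and let $B=e^\psi Pe^{-\psi}$. For complex $f$, symmetrization and (7) give
$$|\langle\bar f,Bf\rangle_D|\le\max_z\sum_{z'}P(z,z')\cosh(\alpha|z-z'|)\,\|f\|_D^2\le e^{C\alpha^2\varepsilon^2}\|f\|_D^2 .$$
Berger's power inequality [20] implies that a Hilbert space operator with numerical radius at most $\omega$ satisfies $\|B^k\|\le2\omega^k$. Thus $\|B^k\|_D\le2e^{Ck\alpha^2\varepsilon^2}$.

Put $E(j,\alpha)=(Kj^{d/2})^{1/2}\|e^\psi q_j\|_D$. For $j\le3$, (7) and the last bound give $E(j,\alpha)\le Ce^{Cj\alpha^2\varepsilon^2}$. For $j\ge4$, let $i=\lfloor j/4\rfloor$. We have $e^\psi q_j=B^{j-i}e^\psi q_i$ and $\|e^\psi q_i\|_D^2\le\|q_i\|_D\|e^{2\psi}q_i\|_D$. By Step 1,
$$E(j,\alpha)\le Ce^{Cj\alpha^2\varepsilon^2}E(i,2\alpha)^{1/2}.$$
Induction on $j$, simultaneously for all $\alpha$, gives $E(j,\alpha)\le C^2e^{2Cj\alpha^2\varepsilon^2}$.

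For $j\ge2$, split $P^j$ at time $\lfloor j/2\rfloor$. Reversibility and the Cauchy–Schwarz inequality give
$$P^j(x',x)\le C(Kj^{d/2})^{-1}e^{-\alpha|x-x'|+Cj\alpha^2\varepsilon^2}.$$
Optimize over $\alpha$. The case $j=1$ is (7).

**Step 3: the lower bound for $|x-x'|\le3r_j$.** For bounded $j$ this follows from (7), so let $j$ be large. Put $V=nr_j^d$ and $i=\lfloor j/2\rfloor$. By Step 2 there is a cube $S$ of side $\asymp r_j$ with $P^k(x,S),P^k(x',S)\ge3/4$ for all $k\le j$.

For $1\le M\le j/2$, put
$$\eta=M/j,\qquad u=\sum_{k\ge0}\eta(1-\eta)^kq_{i+2k}.$$
Until $M$ is fixed, constants are independent of it. We have $u\le C/V$ and $\sum_Su\ge c$. Hence $u\ge c/V$ on a set $S_1\subset S$ of at least $cV$ nodes. Likewise $P^{j-i}(x',\cdot)\ge c/V$ on a set $S_2\subset S$ of at least $cV$ nodes.

Let $\phi=(1-\mathrm{dist}(\cdot,S)/r_j)_+$ and $J_{zz'}=D_zP^2(z,z')/K$. Since $P^2u\le u/(1-\eta)$, symmetrization gives
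$$\frac12\sum_{z,z'}J_{zz'}\Big[\Big(\phi_z\sqrt{\tfrac{u_{z'}}{u_z}}-\phi_{z'}\sqrt{\tfrac{u_z}{u_{z'}}}\Big)^2-(\phi_z-\phi_{z'})^2\Big]=\sum_{z,z'}J_{zz'}\phi_z^2\Big(\frac{u_{z'}}{u_z}-1\Big)\le C\eta V.$$
The second squares contribute at most $CV/j$. For $z,z'\in S$, the first square is at least $(\log u_z-\log u_{z'})^2$. Thus $\mathcal E_S(\log u)\le CMV/j$.

By (8), the variance of $\log u$ on $S$ is at most $CM$. Its means on $S_1$ and $S_2$ therefore differ by at most $C\sqrt M$. Jensen's inequality gives
$$\sum_{S_2}u\ge ce^{-C\sqrt M}.\tag{9}$$

Next, for $k\ge j/4$, every entry of $P^k-P^{k+2}$ is $O(1/(jV))$. Indeed, factor out $P^{\lfloor j/12\rfloor}$ on both sides, apply Step 1, and use $\sup_{|s|\le1}|s|^l(1-s^2)\le2/l$ for the middle factor. So there is a constant $\tau\in(0,1/8)$ such that $P^{j-i-2k}(x',\cdot)\ge c/V$ on $S_2$ for all $k\le\tau j$.

The terms of $u$ with $k>\tau j$ contribute at most $Ce^{-\tau M}$ to (9). Fix $M$ so large that this is less than half the right side of (9). Then some $k\le\tau j$ has $\sum_{S_2}q_{i+2k}\ge c$, and
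$$P^j(x',x)\ge\sum_{z\in S_2}P^{j-i-2k}(x',z)q_{i+2k}(z)\ge c/V.$$

**Step 4: chaining and the lazy walk.** For $\Delta=|x-x'|>3r_j$, split the time into $k=\min(j,\lceil\Delta^2/r_j^2\rceil)$ nearly equal blocks. Put $r'=\varepsilon\sqrt{\lfloor j/k\rfloor}$. Require the intermediate positions to lie within $r'/2$ of equally spaced points on the segment from $x'$ to $x$. Each such ball contains at least $cnr'^d$ nodes.

If $k<j$, consecutive positions are within $3r'$, and Step 3 gives the lower bound $c^k/(nr_j^d)$. If $k=j$, then (7) gives $c^jK^{-1}e^{-C\Delta^2/r_j^2}$. Since $k\le\lceil\Delta^2/r_j^2\rceil$, both bounds suffice.

Finally, $R_j=\mathbb E[P^Z;Z\ge1]$ for $Z\sim\mathrm{Bin}(j,h)$. The bounds transfer because $\Pr(Z\ge hj/2)\ge c$ and $\Pr(Z<hj/2)\le e^{-cj}$. ∎

### B.2 Proof of Theorem 4.1

We may assume that $\ell+\rho$ is below a small constant, since otherwise the claim is trivial. Then $|\mathcal P|,|\mathcal N|\asymp m$. Note that $\ell\ge c\varepsilon$. Define
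$$S_t=\sqrt n/\beta+\sum_{s<t}\nu_s.$$

**Step 1: the memory is short.** We claim that
$$\nu_t\ge c(\varepsilon/\ell)^2S_t\qquad\text{for }t\ge\log_2n.\tag{10}$$
If $\beta\ge C_2\sqrt m$, then $\|g\|\ge\|b\|/7\ge2/(7\sqrt m)$ and $\|Q\|\le C$ give $\nu_{t+1}\ge2\nu_t$. This implies (10).

Otherwise, choose a Lipschitz function $-1\le f_0\le0$ that vanishes on $\Omega_+$ and equals $-1$ on a cube. By Lemma 2.1, $\langle f_0,g(v)\rangle_D\ge c$ for every unit vector $v$. Also $\langle f_0,v^0\rangle_D\ge c\sqrt n$. Let
$$T=\lceil\tau\varepsilon^{-2}\rceil,\qquad f=T^{-1}\sum_{s<T}Q^sf_0.$$
Lemma B.1 gives $\|f-f_0\|_\infty\le C\sqrt\tau$. Since $\|g\|_1\le1/2$ and $\|v^0\|_1=\sqrt n$, both lower bounds persist for $f$ when $\tau$ is a small constant. Telescoping gives $\|Qf-f\|_\infty\le1/T\le C\varepsilon^2$.

Therefore $X_t=\langle f,w^t\rangle_D$ satisfies
$$X_{t+1}-X_t\ge(c\beta-C\varepsilon^2\sqrt n)\nu_t=\beta(c-C\ell^2)\nu_t .$$
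As $\ell$ is small, summation gives $c\beta S_t\le X_t\le C\sqrt n\,\nu_t$. This is (10). In both cases the orbit never vanishes.

**Step 2: short diffusions have the correct sign.** For large constants $L,L'$, put
$$s_0=\lceil\bar\rho^2/\varepsilon^2\rceil,\qquad s_1=s_0+\lceil L\ell^2/\varepsilon^2\rceil,\qquad\Delta=L'\varepsilon\sqrt{s_1}.$$
Let $x\in\Omega_+$ be a node at distance at least $\Delta$ from $\Omega_-$. Then $\Delta\le1$, so $s_1\le\varepsilon^{-2}$. We claim that for every unit vector $v$,
$$(Q^sg(v))(x)\ge\begin{cases}0,&s<s_0,\\ c/n,&s_0\le s<s_1,\\ -C/n,&s\ge s_1,\end{cases}\tag{11}$$
with constants independent of $L$.

The term $(1-h)^sg_x(v)$ is nonnegative, so it suffices to treat $R_s$ for $s\ge1$. Put $\bar r=\max(r_s,\bar\rho)$. If $s<s_1$, then $\bar r\le\Delta/L'$, and at least $cm\bar r^d$ positive labels lie within $\bar r$ of $x$. Also $\sum_{z\in\mathcal L}e^{-c|x-z|^2/\bar r^2}\le Cm\bar r^d$. Lemmas 2.1 and B.1 give
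$$(R_sg(v))(x)\ge\frac1n\Big(\frac{\bar r}{r_s}\Big)^d\Big(ce^{-C\bar r^2/r_s^2}-Ce^{-c\Delta^2/r_s^2}\Big).$$
For large $L'$, the second term is at most half the first. Since $\bar r=r_s$ for $s\ge s_0$, this proves the first two cases. The third follows from the upper bound in Lemma B.1 and the same sum over $\mathcal L$.

**Step 3: summation.** Insert (11) into (2), and use $Q^tv^0\ge-n^{-1/2}\ge-\beta S_{t-s_1}/n$. For $t\ge t_n$,
$$w^t(x)\ge\frac\beta n\big[c(S_{t-s_0}-S_{t-s_1})-CS_{t-s_1}\big].$$
By (10), $S_{t-s_0}\ge e^{cL}S_{t-s_1}$. Thus $w^t(x)>0$ for large $L$. The argument for $\Omega_-$ is symmetric.

Finally, $\Delta\le C(\ell+\rho)$. Cover the remaining nodes by grid cells of side $\asymp\Delta$. Regularity of the partition bounds their number by $Cn\Delta$. ∎

### B.3 Proof of Theorem 4.2

We have $\kappa\le C$ and $\lambda=c\varepsilon^2$. By self-adjointness,
$$\|H\|^2\le C\,b^TGb,\qquad G=\sum_{j\ge2}(j-1)(1+\lambda)^{-j}P^j.$$
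The rows of $G$ sum to $\lambda^{-2}$. Lemma B.1 gives
$$\max_{x,z}G(x,z)\le C\sum_{j\ge1}j(1+\lambda)^{-j}\Big(\frac1n+\frac1{Kj^{d/2}}\Big)\le C\Big(\frac1{n\varepsilon^4}+\frac{\log n}K\Big).$$
Here $\sum_jj^{1-d/2}(1+\lambda)^{-j}$ is $O(\varepsilon^{d-4})$ for $d\le3$ and $O(\log n)$ for $d\ge4$. Since $\|b\|_1=2$, this proves the second assertion.

For the first, $b\le(C/m)\mathbf 1_{\mathcal L}$ with probability tending to one, so $\beta\|b\|\to0$. Given the unordered point cloud, $\mathcal L$ is a uniform $m$-subset. Hence, conditionally on the cloud,
$$m^{-2}\,\mathbb E\big[\mathbf 1_{\mathcal L}^TG\mathbf 1_{\mathcal L}\big]\le\frac{\max G}m+\frac1{n\lambda^2}\le\frac C{\beta_*^2}.$$
Markov's inequality gives $\beta\|H\|\to0$ in probability. ∎

### B.4 Proof of Theorem 4.3

**Part (a).** Sufficiency follows from Theorem 4.1. If $n\varepsilon^4\to\infty$ along a subsequence, failure follows from Theorems 4.2 and 3.1(iii). This covers $d\ge4$, where $n\varepsilon^4\ge K$.

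It remains to treat $d\le3$, along a subsequence with $\ell=\varepsilon n^{1/4}\ge\ell_0>0$. We choose a partition for which the two classes nearly cancel in $g$, and verify (A) and (B) directly. Below, $c$ and $C$ depend only on $d,\Lambda,\gamma$.

Fix a small $\tau>0$ and a large integer $q$, and let $n$ be large. Put $T=\lceil\tau\varepsilon^{-2}\rceil$ and $\omega=q^{-d/2}+m^{-1/2}$. Divide $[0,1]^d$ into $q^d$ equal cells, and assign their classes by independent fair coins.

Each cell has at most $Cmq^{-d}$ labels, and all entries of $R_T$ are at most $C\tau^{-d/2}/n$. Second moments and Markov's inequality show that, with probability at least $1/2$ over the coins,
$$|\mathbf 1^Ty|/m\le C\omega,\qquad\|R_Ty\|/m\le C\tau^{-d/2}\omega/\sqrt n.\tag{12}$$
On this event $|\mathcal P|,|\mathcal N|\ge m/4$. Each class therefore occupies a fixed fraction of the cells and contains at least $cn$ nodes.

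We have $\|g(0)-y/(2m)\|_1=|\mathbf 1^Ty|/(2m)$. The bound $|\sigma''(s)|\le C|s|$ gives, for unit $v$,
$$\|g(v)-g(0)\|_1\le C/m,\qquad\|\nabla g(v)z\|_1\le C\|z\|/m.$$
Integrating (3), we find that every $k\in\mathcal F$ has the form $\alpha y/m+k'$, with $|\alpha|\le1/2$ and $\|k'\|_1\le C\omega$. Thus $\|k\|\le C\omega$ and $\|k\|_1\le C$.

Using (12), $(1-h)^T\le1/(hT)$ and $n^{-1/2}\le\varepsilon^2/\ell_0^2$, we obtain
$$\|Q^Tk\|\le C'\omega\varepsilon^2,$$
where $C'$ may also depend on $\tau$ and $\ell_0$. By (4), $|a(k)|\le C'\omega\lambda$, and the terms $s\ge T$ in (B) have total norm at most $C'\omega$. By Lemma B.1, the terms $s<T$ have total norm at most
$$C\omega+C\sum_{1\le s<T}(Ks^{d/2})^{-1/2}\le C\omega+C\tau^{1-d/4}\ell_0^{-2}.$$

Choose $\tau$ small and then $q$ large. Properties (A) and (B) then hold with $\xi=0$ and with $\delta$ as small a constant as we wish. Steps 1 and 4 of Appendix A show that every iterate predicts at most $C(m+\delta^2n)$ nodes positive. Hence $\inf_t\mathrm{err}_t\ge c$.

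Averaging over the coins, for each large $n$ in the subsequence some regular partition fails with probability at least $1/3$. There are at most $2^{q^d}$ candidates, so one of them does so infinitely often.

**Part (b).** The upper bound follows from Theorem 4.1, since $\rho\le C\varepsilon$. For the lower bound, take $\Omega_+=[0,\alpha]^d$ with $\alpha$ small and fixed. Constants below are independent of $\alpha$, and $n$ is large.

The proof of (10) uses only the negative cube $[1/2,1]^d$, so $\nu_t\ge cS_t/\sqrt n$. Put $s_2=\lceil\alpha^{d/2}\sqrt n\rceil$. Since $|\mathcal P|\asymp n\alpha^d$, we have $\|g\|\le C/s_2$, and therefore
$$\|w^{t+1}\|_D\le(1+C/s_2)\|w^t\|_D.$$
For $t\ge t_n\ge2s_2$, this gives $\nu_{t-1-s}\ge c\nu_t$ whenever $s<2s_2$.

Let $r=\varepsilon\sqrt{s_2}\asymp\alpha^{d/4}\varepsilon n^{1/4}$, so that $\varepsilon\ll r\ll\alpha$. Consider a node $x\in\Omega_-$ within distance $r$ of $\Omega_+$. By Lemma B.1, the positive labels contribute at least $c\alpha^{-d}/n$ to $(Q^sg)(x)$ for $s_2\le s<2s_2$. The negative labels contribute at least $-C/n$ for every $s$, because $g\ge-C/n$ entrywise. Equation (2) gives
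$$w^t(x)\ge\frac{c\,s_2\alpha^{-d}\nu_t-CS_t}{n}\ge\frac{(c\alpha^{-d/2}-C)S_t}{n}.$$
This is positive for small $\alpha$. At least $cn\alpha^{d-1}r$ nodes are therefore misclassified. ∎
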